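# THE PRICE OF WEAK SMOOTHING: OPTIMAL CONDITIONING EXPONENTS FOR INTERIOR PROJECTIONS IN DECISION-FOCUSED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Central Path SPO trains a network through an interior projection on a regularized linear program. It has a Polyak–Łojasiewicz (PL) guarantee when the regularization is strong. We ask how far a better projection or regularizer could extend that guarantee. Let $\varepsilon$ bound the regret of the regularized optimum, and let $\kappa$ be the global smoothness constant of the loss divided by its PL constant near the optimum. Among projections that are diffeomorphisms from $\mathbb R^d$, $d\ge2$, the best $\kappa$ in the worst case over polytopes is $\varepsilon^{-4/3}$, up to logarithms and factors polynomial in $d$. The lower bound covers every smooth Legendre regularizer, on a polytope that depends on $\varepsilon$. A barrier proximal step followed by a radial push attains it.

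When the PL inequality is required up to a loss gap of order $\varepsilon$, two further exponents are sharp. The exponent is $2$ if the loss is evaluated deterministically with at most $d/12$ products by the constraint matrix, and a smooth radial map attains it with three products. The exponent is $1$ if evaluation is unrestricted and only the decision obtained by cost recovery must be accurate. All results concern raw outputs, not network weights.

## 1 INTRODUCTION

Decision-focused learning fits a predictor so that the decisions computed from it are good (Elmachtoub & Grigas, 2022). Solver calls make this expensive, and several recent losses avoid them during training (Berden et al., 2025; Wan & Liu, 2026).

Central Path SPO, or CP-SPO (Anonymous, 2026), maps the network output to an interior point and minimizes a regularized linear objective there. At deployment it recovers a cost from the gradient of the regularizer and solves the linear program. For the log barrier and a soft-radial projection, its authors prove a square-root regret bound. They also prove a PL inequality when the barrier weight is large relative to the costs, and they leave other projections and regularizers open.

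With a large barrier weight, the training objective is far from the decision cost. A regret bound that is linear in the excess loss, up to an additive $\varepsilon$, needs a weight of order $\varepsilon$ (Theorem 5). The optimum then lies near the boundary, where the barrier is badly conditioned. Since the projection is a free nonlinear change of variables, one might hope to choose it so that it cancels this effect.

Earlier work does not say how much can be cancelled. Ray-based layers enforce feasibility cheaply (Tordesillas et al., 2023; Schneider & Kuhn, 2026), and Schneider and Kuhn show that theirs can fail to satisfy a global PL inequality. Chain rules transfer PL inequalities through maps with uniformly invertible Jacobians, but their constants deteriorate near the boundary (Anonymous, 2026, Lemma B.1; arXiv:2612.13456, Proposition D.7). Levin et al. (2024) show qualitatively that smooth parametrizations create spurious stationary points at corners. Smoothing theory trades accuracy against curvature in fixed coordinates (Nesterov, 2005; Samakhoana & Grimmer, 2025). There, smoothness $1/\varepsilon$ and strong convexity $\varepsilon$ give the familiar condition number $\varepsilon^{-2}$. We know of no earlier bound that optimizes over the change of variables.

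**Our contribution.** We determine the optimal exponent in three regimes, for the class of projections and the condition number defined in Section 2.

- In Section 3, we prove a worst-case lower bound of $\varepsilon^{-4/3}$, up to logarithms. We raise it to $\varepsilon^{-2}$ for radial maps and for deterministic losses that use few products by the constraint matrix.
- In Section 4, we construct projections that attain both exponents on every polytope.
- In Section 5, we show that cost recovery lowers the exponent to exactly $1$ with a suitable regularizer. It gives no such gain when the regularizer is a multiple of a barrier with bounded parameter.

## 2 PROBLEM FORMULATION AND NOTATION

Let $d\ge2$. Write $|\cdot|$ for the Euclidean or operator norm and $\mathbb B$ for the closed unit ball. The feasible set is a full-dimensional polytope $\mathcal Z\subseteq\mathbb B$, and costs lie in $\mathbb B$. The regret of a decision is
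$$\operatorname{Reg}_c(z)=c^\top z-\min_{y\in\mathcal Z}c^\top y .$$

A *design* is a pair $(p,R)$. The interior projection $p$ is a $C^1$ diffeomorphism from $\mathbb R^d$ onto $\operatorname{int}\mathcal Z$, with Jacobian $J_p$. The regularizer $R$ is a $C^2$ Legendre function on $\mathcal Z$ with positive-definite Hessian. We absorb the smoothing weight into $R$. The training loss is
$$f_c(u)=c^\top p(u)+R(p(u)).\tag{1}$$
It has a unique stationary point $u_c$, which is its minimizer. Put $f_c^\star=f_c(u_c)$ and $z_R(c)=p(u_c)$. The loss is affine in $c$, so inequalities for $c=\mathbb E[C\mid X]$ integrate to population inequalities.

**Bias.** The *bias* of a design is $\sup_{c\in\mathbb B}\operatorname{Reg}_c(z_R(c))$. If it is at most $\varepsilon$, then
$$\operatorname{Reg}_c(p(u))\le2\big(f_c(u)-f_c^\star\big)+2\varepsilon\tag{2}$$
for all $u$ and all $c\in\mathbb B$ (Appendix A). Conversely, (2) forces bias at most $2\varepsilon$.

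**Condition number.** Let $L$ be the least constant such that $\nabla f_c$ is $L$-Lipschitz on $\mathbb R^d$ for all $c\in\mathbb B$. Every output is paired with every cost here, as can happen when training with noisy labels. For a *height* $h>0$, let $\alpha_h$ be the largest constant such that
$$\tfrac12|\nabla f_c(u)|^2\ge\alpha_h\big(f_c(u)-f_c^\star\big)\quad\text{whenever }c\in\mathbb B\text{ and }f_c(u)-f_c^\star\le h.\tag{3}$$
Set $\kappa_h=L/\alpha_h$, possibly infinite. On this sublevel set, a gradient step of size $1/L$ multiplies the gap by at most $1-1/\kappa_h$. A lower bound at one height also holds at all larger heights, and hence for a global PL inequality.

## 3 LIMITS OF THE FRAMEWORK

### 3.1 Arbitrary designs

**Theorem 1 (The exponent 4/3).** *For every $d\ge2$ and $0<\varepsilon\le1/64$, there is a polytope with $\frac12\mathbb B\subseteq\mathcal Z\subseteq\mathbb B$ on which every design of bias at most $\varepsilon$ satisfies*
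$$\kappa_h\ge\frac{\varepsilon^{-4/3}}{256\log^2(1/\varepsilon)}\qquad\text{for all }h>0.$$

The design may depend on the polytope in any way and may be arbitrarily expensive to evaluate. In the plane, the hard instance is a polygon with $O(\varepsilon^{-1/3})$ sides.

For intuition, consider driving around a regular $N$-gon in unit time, staying inside it and within $\varepsilon$ of its boundary. Stopping at each corner takes acceleration of order $N$. Cutting each corner at full speed takes acceleration of order $1/(N^2\varepsilon)$. At $N=\varepsilon^{-1/3}$ both cost $\varepsilon^{-1/3}$. The remaining factor $1/\varepsilon$ comes from the flatness of a regularizer with small bias.

The proof in Appendix B.2 packs nearly critical points of $p$ on a sphere. Related mechanisms appear in the quantitative Sard theorem (Yomdin, 1983) and in the theory of $C^2$ reparametrization in one variable (Laczkovich & Preiss, 1985).

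### 3.2 Solver-free designs

Consider descriptions $\mathcal Z=\{z:Az\le\mathbf 1\}$ with analytic center $0$. A *rule* assigns a design to each description. It is a *$q$-query rule* if a deterministic algorithm, given $A^\top A$ and any $(u,c,v)$, returns $p(u)$, $\nabla f_c(u)$ and $J_p(u)v$ using at most $q$ products of $A$ or $A^\top$ with vectors. All other computation is free. The rule thus receives the preprocessing of CP-SPO, namely the center and the barrier Hessian there.

**Theorem 2 (Few matrix–vector products).** *Let $q\ge1$, $d\ge12q$ and $0<\varepsilon\le1/(16d)$. Suppose a $q$-query rule has bias at most $\varepsilon$ on all descriptions with $4(d-1)$ rows. Then, on one of these descriptions,*
$$\kappa_h\ge\frac{h}{2048\,d^4\varepsilon^3}\qquad\text{for all }0<h\le\varepsilon .$$

For $h$ proportional to $\varepsilon$, the exponent is $2$. The proof in Appendix B.3 uses the resisting-oracle technique of Nemirovski (1992). For radial maps, even unlimited preprocessing does not help.

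**Proposition 3 (Radial maps).** *Fix a polytope with $0\in\operatorname{int}\mathcal Z$. There are $a_{\mathcal Z},\varepsilon_{\mathcal Z}>0$ with the following property. Every design with $p(u)=\lambda(u)u$, $\lambda>0$, and bias at most $\varepsilon\le\varepsilon_{\mathcal Z}$ has $\kappa_h\ge a_{\mathcal Z}\,\varepsilon^{-2}/\log^2(1/\varepsilon)$ for all $h>0$.*

## 4 DESIGNS THAT ATTAIN THE BOUNDS

### 4.1 The regularizer: a self-concordant barrier

Let $V$ be a $\nu$-self-concordant barrier for $\mathcal Z$, and take $R=\mu V$. The log barrier of $m$ inequalities has $\nu=m$. The entropic barrier has $\nu=d$ on every convex body (Bubeck & Eldan, 2015; Chewi, 2021).

Following CP-SPO, choose affine coordinates with $\nabla V(0)=0$ and $\nabla^2V(0)=I$. Define
$$\psi(z)=1+\nabla V(z)^\top z .$$
This is a smooth substitute for the reciprocal of the radial distance to the boundary.

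### 4.2 The interior projection: a proximal step and a radial push

The soft-radial map of CP-SPO is only piecewise differentiable once its clipping is active. A smooth counterpart is defined by
$$p_{\rm rad}^{-1}(z)=\big(1+\mu\psi(z)\big)z.\tag{4}$$

Proposition 3 shows that a better exponent requires bending the rays. Set $\tau=\mu^{1/3}$, and define $z=p_{\rm prox}(u)$ in two steps:
$$y=\operatorname*{arg\,min}_{y'}\Big\{\tfrac12|y'-u|^2+\tau^2V(y')\Big\},\qquad \Big(1-\sqrt{\frac{\tau}{\psi(z)+\tau^3\psi(z)^2}}\Big)z=y.\tag{5}$$

The first step is a proximal map (Moreau, 1965) at the intermediate smoothing level $\mu^{2/3}$. Informally, it slows the output at corners of angle greater than $\tau$ and ignores flatter ones. The second step pushes the point outward, from depth about $\mu^{2/3}$ to depth about $\mu$.

### 4.3 Guarantees

**Theorem 4 (Matching upper bounds).** *Let $0<\varepsilon\le1/64$, $\mu=\varepsilon/\nu$ and $h=\mu/20$. On every polytope, $(p_{\rm prox},\mu V)$ and $(p_{\rm rad},\mu V)$ are designs of bias at most $\varepsilon$. For an absolute constant $C$, they satisfy, respectively,*
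$$\kappa_h\le C\nu^C\varepsilon^{-4/3}\qquad\text{and}\qquad\kappa_h\le C\nu^C\varepsilon^{-2}.$$
*With the log barrier, the second construction is a 3-query rule.*

With the entropic barrier, the first bound does not depend on the number of facets, so it matches the exponent of Theorem 1. Its proximal step is an optimization problem. Theorem 2 shows that no rule with few queries can replace it. In this sense, the combination of a log barrier and a radial map is optimal among such rules. The proof is in Appendix B.4.

## 5 THE EFFECT OF COST RECOVERY

CP-SPO deploys an optimal decision for the recovered cost $\hat c=-\nabla R(p(u))$. This decision may be good even when $p(u)$ is not. Call a map $\hat z:\mathbb R^d\to\mathcal Z$ *$(K,\varepsilon)$-accurate* if
$$\operatorname{Reg}_c(\hat z(u))\le K\big(f_c(u)-f_c^\star\big)+\varepsilon\qquad(u\in\mathbb R^d,\ c\in\mathbb B).\tag{6}$$

**Theorem 5 (Cost recovery).** *Let $\mathcal Z$ have diameter $\Delta$, and let $K\ge1$ and $0<\varepsilon\le\Delta/4$.*

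*(a) If a design admits any $(K,\varepsilon)$-accurate map, then $\kappa_{\varepsilon/K}\ge\Delta/(16K\varepsilon)$.*

*(b) If in addition $R=\mu V$ for a $\nu$-self-concordant barrier, then $\mu\le4K\varepsilon$ and the bias is at most $4K\nu\varepsilon$.*

*(c) There is a design with $\kappa_{1/40}\le Cd^C/\varepsilon$ whose recovered decision is $(16d,\varepsilon)$-accurate, under any tie-breaking.*

By (b), the lower bounds of Section 3 apply to barrier regularizers even after cost recovery, with $4K\nu\varepsilon$ in place of $\varepsilon$. Part (c) uses the regularizer whose conjugate is
$$R^*=\tfrac12(\mu V)^*+\tfrac12V^*.\tag{7}$$
Its optimum is the midpoint of two points on one central path. This is a barrier version of the infimal-convolution idea of Cao et al. (2025), and evaluating it requires optimization. The proof is in Appendix B.5.

**Table 1.** Optimal growth of $\kappa_h$ for $h$ proportional to $\varepsilon$. Logarithms and factors depending on $d$ are omitted, as are those depending on $m$ in the first row and on $\Delta$ in the last.

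| Deployed decision | Evaluation of the loss | Growth | Lower / upper bound |
|---|---|---|---|
| $p(u)$ | between 3 and $d/12$ queries | $\varepsilon^{-2}$ | Theorems 2 / 4 |
| $p(u)$ | unrestricted | $\varepsilon^{-4/3}$ | Theorems 1 / 4 |
| recovered | unrestricted | $\varepsilon^{-1}$ | Theorem 5(a) / (c) |

## 6 CONCLUSION

No interior projection in this class keeps the condition number bounded as the smoothing vanishes. Bending the rays improves the exponent from $2$ to $4/3$, and in the worst case nothing improves it further unless the deployed decision changes.

Three questions remain open. Theorem 4 gives a PL inequality only on a sublevel set, and we do not know whether $4/3$ is attainable on a whole ball containing all optimal outputs. We do not treat projections with more than $d$ raw outputs. We also do not know the exponent for few-query rules that combine cost recovery with regularizers other than barriers.

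## REPRODUCIBILITY STATEMENT

The paper has no experiments. Appendix A lists the facts about barriers that we use, and Appendix B contains the proofs.

## AI USE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been machine-checked.

## A MATHEMATICAL SETTING

**Consequences of smoothness.** In the lower bounds we may assume $L<\infty$ and $\alpha:=\alpha_h>0$. Since $c^\top p=(f_c-f_{-c})/2$, this function is $L$-smooth for every unit $c$. Hence
$$|p(u+v)-p(u)-J_p(u)v|\le\tfrac L2|v|^2.\tag{8}$$
A nonnegative $L'$-smooth function $g$ on $\mathbb R^d$ satisfies Glaeser's (1963) inequality,
$$|\nabla g|^2\le2L'g,\tag{9}$$
because a gradient step of size $1/L'$ lowers it by at least $|\nabla g|^2/(2L')$.

**Proof of (2).** Write $f_c=f_{c/2}+\frac12c^\top p$. Then
$$f_c(u)-f_c^\star\ge f_c(u)-f_c(u_{c/2})\ge\tfrac12c^\top\big(p(u)-z_R(c/2)\big)\ge\tfrac12\operatorname{Reg}_c(p(u))-\varepsilon .$$

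**Barriers.** Let $V$ be a $\nu$-self-concordant barrier, where $\nu\ge1$, and put $\|v\|_z^2=v^\top\nabla^2V(z)v$. We use the following facts for $z\in\operatorname{int}\mathcal Z$ and $y\in\mathcal Z$ (Nesterov, 2004, §§4.1–4.2; Boyd & Vandenberghe, 2004, §9.6).

- **(S1)** $V$ is $C^3$, $|D^3V(z)[v_1,v_2,v_3]|\le2\prod_i\|v_i\|_z$, and $|\nabla V(z)^\top v|\le\sqrt\nu\|v\|_z$.
- **(S2)** If $\|v\|_z<1$, then $z+v\in\operatorname{int}\mathcal Z$.
- **(S3)** $\nabla V(z)^\top(y-z)\le\nu$. If the left side is nonnegative, then $\|y-z\|_z\le\nu+2\sqrt\nu\le3\nu$.
- **(S4)** Let $F$ be $V$ plus a linear function, with minimizer $z^*$. Then $F(z)-F(z^*)\ge r-\log(1+r)$, where $r=\|z-z^*\|_{z^*}$. If the dual local norm $\lambda$ of $\nabla F(z)$ is at most $1/2$, then $F(z)-F(z^*)\le\lambda^2$.

By (S3), $\mu V$ has bias at most $\nu\mu$. Taking $y'=z-(y-z)/(3\nu)$ in (S2) and (S3) also gives
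$$\nabla V(z)^\top(y-z)\ge0\quad\Longrightarrow\quad z=\frac{y+3\nu y'}{1+3\nu}\ \text{ for some }y'\in\mathcal Z.\tag{10}$$

By (S2), the unit ellipsoid of the local norm at the analytic center lies in $\mathcal Z\subseteq\mathbb B$. The normalization in Section 4.1 therefore does not increase cost norms. In the new coordinates, $\mathbb B\subseteq\mathcal Z\subseteq3\nu\mathbb B$. We write $a\lesssim b$ for $a\le C\nu^Cb$ with $C$ absolute, and $a\asymp b$ when this holds in both directions.

## B THEORETICAL RESULTS AND PROOFS

### B.1 Two lemmas for the lower bounds

**Lemma B.1 (Optimal outputs are close together).** *If the bias is at most $\varepsilon\le1/64$, then*
$$\varrho:=\max_{|c|=1}|u_c-u_0|\le2\log(1/\varepsilon)\sqrt{\varepsilon/\alpha}.$$

*Proof.* Fix a unit $c$. For $t\in[0,1]$ put $z(t)=z_R(tc)$, $G=\nabla^2R(z(t))$ and $J=J_p(u_{tc})$. At $p^{-1}(z(t)+\xi w)$, the gradient of $f_{tc}$ is $\xi J^\top Gw+o(\xi)$, and its gap is $\frac12\xi^2w^\top Gw+o(\xi^2)$. Letting $\xi\to0$ in (3) gives $GJJ^\top G\succeq\alpha G$. Equivalently, $|J^{-1}w|^2\le w^\top Gw/\alpha$ for all $w$.

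Let $r(t)=\operatorname{Reg}_c(z(t))$, so that $0\le r(t)\le\min\{2,\varepsilon/t\}$. Differentiating $tc+\nabla R(z(t))=0$ gives $G\dot z=-c$, and hence $-r'=\dot z^\top G\dot z$. By Cauchy–Schwarz,
$$\alpha|u_c-u_0|^2\le\Big(\int_0^1\sqrt{-r'}\,dt\Big)^2\le\int_0^1\frac{dt}{t+\varepsilon}\int_0^1(t+\varepsilon)(-r')\,dt .$$
The first factor is at most $2\log(1/\varepsilon)$. Integration by parts bounds the second by
$$2\varepsilon+\int_0^1r\,dt\le3\varepsilon+\varepsilon\log(2/\varepsilon)\le2\varepsilon\log(1/\varepsilon).\qquad\square$$

**Lemma B.2 (The projection slows down at a vertex).** *Suppose a vertex $v$, a unit cost $c$ and $\delta\in(0,1]$ satisfy $\operatorname{Reg}_c(z)\ge\frac\delta2|z-v|$ on $\mathcal Z$. If $\operatorname{Reg}_c(p(w))\le\varepsilon$, then*
$$|p(w)-v|\le2\varepsilon/\delta,\qquad|J_p(w)|\le4\sqrt{L\varepsilon}/\delta .$$

*Proof.* The first bound is immediate. For the second, let $|x|=\sqrt{\varepsilon/L}$. By (8), the regrets of $p(w+x)$ and $p(w-x)$ sum to at most $2\varepsilon+L|x|^2=3\varepsilon$. Hence $|p(w+x)-p(w-x)|\le6\varepsilon/\delta$. Using (8) again,
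$$2|J_p(w)x|\le6\varepsilon/\delta+\varepsilon\le8\varepsilon/\delta.\qquad\square$$

### B.2 Proofs of Theorem 1 and Proposition 3

*Proof of Theorem 1.* Set $\delta=4\varepsilon^{1/3}\le1$. Let $v_1,\dots,v_N$ be a largest possible set of unit vectors with pairwise distances at least $\delta$, and let $\mathcal Z$ be their convex hull. Every unit vector is within distance $1$ of some $v_i$, so $\frac12\mathbb B\subseteq\mathcal Z$.

We have $1-v_i^\top v_j=\frac12|v_i-v_j|^2\ge\frac\delta2|v_i-v_j|$. Convexity of the norm extends this to
$$\operatorname{Reg}_{-v_i}(z)=1-v_i^\top z\ge\tfrac\delta2|z-v_i|\qquad(z\in\mathcal Z).$$

Let $w_i$ maximize $v_i^\top p$ over the closed ball of radius $\varrho$ about $u_0$. Since $J_p$ is invertible, $w_i$ lies on the boundary sphere. The ball contains $u_{-v_i}$, so $\operatorname{Reg}_{-v_i}(p(w_i))\le\varepsilon=\delta^3/64$. Lemma B.2 gives
$$|p(w_i)-v_i|\le\delta/32,\qquad|J_p(w_i)|\le\tfrac12\sqrt{L\delta}.$$
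For $i\ne j$ and $t=|w_i-w_j|$, inequality (8) now yields
$$\tfrac{15}{16}\delta\le|p(w_i)-p(w_j)|\le\tfrac12\sqrt{L\delta}\,t+\tfrac L2t^2 .$$
Therefore $t\ge\frac12\sqrt{\delta/L}$.

The $N$ unit vectors $(w_i-u_0)/\varrho$ cannot have all pairwise distances at least $2\delta$. If they did, we could add a unit vector at distance exactly $\delta$ from the first, contradicting the maximality of $N$. Thus $2\delta\varrho>\frac12\sqrt{\delta/L}$, which gives
$$L\varrho^2>\frac1{16\delta}=\frac{\varepsilon^{-1/3}}{64}.$$
Lemma B.1 completes the proof. $\square$

*Proof of Proposition 3.* Choose $r>0$ with $r\mathbb B\subseteq\mathcal Z$. Each vertex is the unique optimum of some unit cost. There are finitely many vertices, so all of them satisfy the hypothesis of Lemma B.2 with a common $\delta=\delta(\mathcal Z)$.

Pick a vertex $v$ with $u_0^\top v\le-r|u_0|$, and let $c$ be its cost. For $\varepsilon\le\min\{r\delta/4,1/64\}$ we have $|p(u_c)-v|\le r/2$. Hence $|p(u_c)|\ge r/2$ and $u_0^\top u_c\le0$, so $|u_c|\le|u_c-u_0|\le\varrho$. For a unit vector $x\perp u_c$,
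$$\frac{4\sqrt{L\varepsilon}}\delta\ge x^\top J_p(u_c)x=\lambda(u_c)\ge\frac r{2\varrho}.$$
Lemma B.1 gives the claim with $a_{\mathcal Z}=r^2\delta^2/256$. $\square$

### B.3 Proof of Theorem 2

**The instances.** Put $n=d-1$ and $\sigma=1/(3\sqrt d)$. For an orthogonal $n\times n$ matrix $S$, let $M=(I-S)/2$ and $N=(I+S)/2$. Define
$$\mathcal Z_S=\{(x,t):\|Mx\|_\infty\le\sigma+t,\ \|Nx\|_\infty\le\sigma-t\}.$$
Since $M+N=I$, its points have $|t|\le\sigma$ and $\|x\|_\infty\le2\sigma$. Thus $\mathcal Z_S\subseteq\mathbb B$.

Write its $4n$ inequalities as $Az\le\mathbf 1$. Using $M^\top M+N^\top N=I$, we get $A^\top\mathbf 1=0$ and $A^\top A=\sigma^{-2}\operatorname{diag}(2I,4n)$. The free information is therefore the same for every $S$. Each product by $A$ or $A^\top$ can be answered with one product by $S$ or $S^\top$.

**Fixing an optimal output.** Take $S=I$ and $c_0=(0,\frac12)$. Let $u=u_{c_0}$ and $p(u)=(x_0,t_0)$. The bias bound gives $\sigma+t_0\le2\varepsilon$.

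Run the algorithm on $(u,c_0,0)$. Let $W$ be the span of $x_0$ and the at most $q$ vectors multiplied by $S$ or $S^\top$. Every orthogonal $S$ that fixes $W$ pointwise produces the same run. For all such $S$, we still have $p(u)=(x_0,t_0)$ and $\nabla f_{c_0}(u)=0$, so $u$ still minimizes $f_{c_0}$.

**Choosing $S$.** Fix a unit $e_0\perp W$ and put $c_\beta=(\beta e_0,\frac12)$. Two further calls compute
$$g=2\nabla f_{c_{1/2}}(u)=J_p(u)^\top(e_0,0),\qquad(w,w_t)=J_p(u)g .$$
Pad them to exactly $2q$ queries $y_1,\dots,y_{2q}$. At query $i$, choose orthonormal vectors $e_i,e_{-i}$ that are orthogonal to $W$, to all earlier $e_j$, and to $y_1,\dots,y_i$. Answer with
$$y_i+\sum_{|j|<i}(e_j^\top y_i)(e_{j\pm1}-e_j),$$
using $+$ for $S$ and $-$ for $S^\top$.

At the end, choose a unit $e_{2q+1}$ orthogonal to $W$, to all earlier $e_j$, to all $y_i$, and to $w$. These choices need $n\ge7q+4$, which holds. Let $Se_j=e_{j+1}$, with indices modulo $4q+2$, and let $S$ be the identity on the orthogonal complement of the $e_j$. This matrix fixes $W$ and agrees with every answer. We work with $\mathcal Z_S$ from now on.

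**Feasibility makes $g$ small.** Each slack $\sigma+t\pm(Mx)_i$, composed with $p$, is nonnegative and $2L$-smooth. Its value at $u$ is at most $4\varepsilon$. By (9), its gradient there has norm at most $4\sqrt{L\varepsilon}$. Subtracting the two signs gives $\|Mw\|_\infty\le4\sqrt{L\varepsilon}\,|g|$.

Since $e_{2q+1}\perp w$ and $S^\top e_{j+1}=e_j$,
$$|g|^2=e_0^\top w=\sum_{j=0}^{2q}(e_j-e_{j+1})^\top w=-2\sum_{j=1}^{2q+1}e_j^\top Mw\le2d\,\|Mw\|_\infty .$$
Hence $|g|^2\le64d^2L\varepsilon$.

**The PL inequality makes $g$ large.** The vector $\bar x=\sum_je_j$ is fixed by $S$ and has norm at most $\sqrt d$. Therefore $(-\bar x/(2d),-\sigma)\in\mathcal Z_S$. For $b=4d\varepsilon$, this point has $c_b$-cost $-\sigma/2-2\varepsilon$. By the bias bound and $t\ge-\sigma$, the $x$-part $x_b$ of $z_R(c_b)$ satisfies $b\,e_0^\top x_b\le-\varepsilon$.

Because $e_0\perp x_0$, the value $f_{c_\beta}(u)$ does not depend on $\beta$. Thus
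$$f^\star_{c_{2b}}\le f^\star_{c_b}+b\,e_0^\top x_b\le f_{c_{2b}}(u)-\varepsilon .$$
The gap of $u$ under $c_\beta$ is continuous in $\beta$ and vanishes at $0$. It therefore equals $h$ for some $\beta\le2b=8d\varepsilon\le\frac12$. There $\nabla f_{c_\beta}(u)=\beta g$, and (3) gives
$$\alpha h\le\tfrac12\beta^2|g|^2\le2048\,d^4L\varepsilon^3.\qquad\square$$

### B.4 Proof of Theorem 4

Work in the normalized coordinates. Write each interior point as $z=(1-s)\bar z$ with $\bar z\in\partial\mathcal Z$. The *depth* $s=s(z)$ is one minus the gauge of $\mathcal Z$, so it is concave.

#### B.4.1 Depth and radial maps

**Lemma B.3 (Depth estimates).** *If $z=\beta y+(1-\beta)y'$ with $y$ interior, $y'\in\mathcal Z$ and $0<\beta\le1$, then $\|v\|_z\lesssim\|v\|_y/\beta$. Moreover, $\psi\ge1$ and*
$$|v|\lesssim\|v\|_z\lesssim|v|/s,\qquad\psi\asymp1/s,\qquad D\psi[z]\ge(1-s)^2/s^2,$$
$$|D\psi[v]|\lesssim\psi\|v\|_z,\qquad|D^2\psi[v,v]|\lesssim\psi\|v\|_z^2 .$$

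*Proof.* If $\|v\|_y\le1$, then $z\pm\beta v\in\mathcal Z$ by (S2). Fact (S3) applies to one of the two signs and gives $\|\beta v\|_z\le3\nu$. Taking $y=0$ and $\beta=s$ gives $\|v\|_z\lesssim|v|/s$. The bound $|v|\lesssim\|v\|_z$ follows from (S2) and $\mathcal Z\subseteq3\nu\mathbb B$.

Fact (S3) with $y=\bar z$ gives $\psi\le\nu/s$. Fact (S2) gives $\|\bar z\|_{t\bar z}\ge1/(1-t)$. Integrating its square over $[0,1-s]$ yields $\nabla V(z)^\top\bar z\ge(1-s)/s$. Hence $\psi\ge1+(1-s)^2/s\ge3/(4s)$.

The remaining claims follow from (S1), from $(1-s)/s\le\|z\|_z\lesssim1/s$, and from
$$D\psi[v]=z^\top\nabla^2V(z)v+\nabla V(z)^\top v,\qquad D^2\psi[v,v]=D^3V(z)[z,v,v]+2\|v\|_z^2.\qquad\square$$

**Lemma B.4 (Radial maps).** *Let $\chi>0$ be smooth on $[1,\infty)$, with $\frac12\chi\le x|\chi'|\le\chi$ and $x^2|\chi''|\le2\chi$. Put $\eta=\chi\circ\psi$. Suppose either that $\chi$ increases and $\theta=1+\eta$, or that $\chi\le\frac12$ decreases and $\theta=1-\eta$.*

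*Then $\Theta(z)=\theta(z)z$ is a $C^2$ diffeomorphism from $\operatorname{int}\mathcal Z$ onto $\mathbb R^d$ or onto $\operatorname{int}\mathcal Z$, respectively. Along any $C^2$ curve $y=\Theta(z)$,*
$$\theta|\dot z|\lesssim|\dot y|,\qquad\theta\|\dot z\|_z\lesssim\|\dot y\|_z,$$
$$|\ddot z|\lesssim|\ddot y|+|\dot y|^2+s\|\dot z\|_z^2,\qquad\|\ddot z\|_z\lesssim\|\ddot y\|_z+|\dot y|\,\|\dot z\|_z+\|\dot z\|_z^2 .$$

*Proof.* Lemma B.3 gives
$$|D\theta[v]|\lesssim\eta\|v\|_z,\qquad|D^2\theta[v,v]|\lesssim\eta\|v\|_z^2,\qquad D\theta[z]\ge0.\tag{11}$$
Put $b=\theta+D\theta[z]\ge\frac12$. We claim that $b\gtrsim\eta/s$. For $s\le\frac12$ this follows from $D\theta[z]\ge\eta/(8\psi s^2)$. For $s>\frac12$ it follows from $\theta\ge\eta$.

Substitution shows that $D\Theta$ has the inverse
$$Tv=\theta^{-1}\big(v-z\,D\theta[v]/b\big),\qquad\text{with}\quad Tz=z/b,\quad D\theta[Tv]=D\theta[v]/b.\tag{12}$$
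Along each ray, $\theta$ is nondecreasing and tends to $\infty$ or to $1$ at the boundary. So $\Theta$ is a bijection onto the stated set, and hence a diffeomorphism.

Now $|D\theta[v]|/b\lesssim s\|v\|_z\lesssim|v|$, while $|z|\lesssim1$ and $\|z\|_z\lesssim1/s$. It follows that $\theta|Tv|\lesssim|v|$, $\theta\|Tv\|_z\lesssim\|v\|_z$ and $|\dot\theta|\lesssim|\dot y|$. The four estimates follow from
$$\dot z=T\dot y,\qquad\ddot z=T(\ddot y-2\dot\theta\dot z)-\frac zb\,D^2\theta[\dot z,\dot z].\qquad\square$$

#### B.4.2 A criterion for the PL inequality

**Lemma B.5.** *Let $0<\mu\le1$ and $|c|\le1$. If $c^\top z+\mu V(z)$ is within $\mu/20$ of its minimum, then $s(z)\gtrsim\mu$. Consequently, a design $(p,\mu V)$ has $\alpha_{\mu/20}\gtrsim\mu$ whenever*
$$|Dp^{-1}(z)[v]|\lesssim(1+\mu/s)\|v\|_z\quad\text{for all }z,v.\tag{13}$$

*Proof.* At the minimizer, $\psi(z^*)=1-c^\top z^*/\mu\lesssim1/\mu$, so $s(z^*)\gtrsim\mu$. Since $\frac12-\log\frac32>\frac1{20}$, fact (S4) gives $\|z-z^*\|_{z^*}\le\frac12$. Thus $z$ is the midpoint of $z^*$ and a feasible point, and $s(z)\ge s(z^*)/2$.

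Let $\lambda$ be the dual local norm of $c/\mu+\nabla V(z)$. The gap is at most $\mu\lambda^2$. This follows from (S4) when $\lambda\le\frac12$, and from the height bound otherwise. By (13), $|\nabla f_c(p^{-1}(z))|\gtrsim\mu\lambda$. Together these prove (3). $\square$

To bound $L$, let $u$ move along a line at unit speed and put $z=p(u)$. By (S1),
$$\Big|\frac{d^2f_c}{dt^2}\Big|\lesssim|\ddot z|+\mu\|\dot z\|_z^2+\mu\|\ddot z\|_z.\tag{14}$$

#### B.4.3 The radial design

Apply Lemma B.4 with $\chi(x)=\mu x$ and $y=u$. Here $\theta\asymp1+\mu/s$, so
$$\|\dot z\|_z\lesssim\frac1{s+\mu},\qquad|\ddot z|\lesssim\mu^{-1},\qquad\|\ddot z\|_z\lesssim\mu^{-2}.\tag{15}$$
By (14), $L\lesssim1/\mu$. Condition (13) follows from (11) and $D\Theta[v]=\theta v+z\,D\theta[v]$. Hence $\kappa_{\mu/20}\lesssim\mu^{-2}$. These estimates hold for every $\mu\le1$.

For the log barrier, one product by $A$ determines $\psi$ along the ray through $u$. A scalar equation then determines $p(u)$. Two products by $A^\top$ give $\nabla V$ and $\nabla\psi$ at that point, and (12) gives the Jacobian. This is a 3-query rule.

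#### B.4.4 The proximal design

Take $\chi(x)=\sqrt{\tau/(x+\tau^3x^2)}$, which is at most $\frac12$ because $\tau\le\frac14$. With $a=\tau^3x/(1+\tau^3x)\in[0,1)$,
$$\frac{x\chi'}\chi=-\frac{1+a}2,\qquad\frac{x^2\chi''}\chi=\frac{(1+a)^2}4+\frac{1+a^2}2\le2 .$$
So Lemma B.4 applies to the second step of (5). The first step inverts $y\mapsto y+\tau^2\nabla V(y)$, which is a $C^2$ diffeomorphism onto $\mathbb R^d$. Thus $p_{\rm prox}$ is a $C^2$ diffeomorphism.

**Comparing $y$ and $z$.** We have $\eta\asymp\min\{\sqrt{\tau s},s/\tau\}$ and $s(y)=\eta+(1-\eta)s$. Therefore
$$\eta\le s(y)\lesssim s/\tau,\qquad s(y)^2\lesssim\tau s\ \text{ if }s\le\tau.\tag{16}$$
Also, $y=\theta z$ with $\theta\ge\frac12$, and $z=\beta y+(1-\beta)\bar z$ with $\beta=s/s(y)$. Lemma B.3 gives
$$\|v\|_y\lesssim\|v\|_z\lesssim\frac{s(y)}s\|v\|_y.\tag{17}$$

**The proximal step.** Put $G=\nabla^2V(y)$. Differentiating $u=y+\tau^2\nabla V(y)$ gives
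$$(I+\tau^2G)\dot y=\dot u,\qquad(I+\tau^2G)\ddot y=-\tau^2D^3V(y)[\dot y,\dot y,\cdot\,].$$
For $x\ge0$ we have $\sqrt x/(1+\tau^2x)\le1/(2\tau)$ and $x/(1+\tau^2x)\le\tau^{-2}$. The first equation thus gives $|\dot y|\le1$ and $\|\dot y\|_y\le1/(2\tau)$. By (S1), the right side of the second is $G^{1/2}\xi$ with $|\xi|\le\frac12$. Hence $|\ddot y|\le\tau^{-1}$ and $\|\ddot y\|_y\le\tau^{-2}$.

**Smoothness.** By Lemmas B.3 and B.4 and by (17),
$$\|\dot z\|_z\lesssim\|\dot y\|_z\lesssim\min\Big\{\frac{s(y)}{\tau s},\frac1s\Big\}.$$
By (16), $\|\dot z\|_z\lesssim\tau^{-2}$. We also have $s\|\dot z\|_z^2\lesssim\tau^{-1}$: use the first term of the minimum when $s\le\tau$, and the second otherwise. Since $\|\ddot y\|_z\lesssim\tau^{-3}$, Lemma B.4 gives
$$|\ddot z|\lesssim\tau^{-1},\qquad\|\ddot z\|_z\lesssim\tau^{-4}.$$
With $\mu=\tau^3$, estimate (14) yields $L\lesssim\tau^{-1}$.

**The PL constant.** Let $v'=D\Theta[v]=\theta v+z\,D\theta[v]$. We have $\|z\|_y\lesssim1/s(y)\le1/\eta$, so (11) and (17) give $\|v'\|_y\lesssim\|v\|_z$. Similarly, $|G|^{1/2}\lesssim1/\eta$. Thus
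$$|Dp_{\rm prox}^{-1}(z)[v]|=|(I+\tau^2G)v'|\lesssim(1+\tau^2/\eta)\|v\|_z .$$
Finally, $\tau^2/\eta\lesssim\sqrt{\mu/s}+\mu/s$, which proves (13). So $\alpha_{\mu/20}\gtrsim\mu$ and $\kappa_{\mu/20}\lesssim\mu^{-4/3}$. $\square$

### B.5 Proof of Theorem 5

**(a)** For a unit vector $e$ along a diameter, $\operatorname{Reg}_e+\operatorname{Reg}_{-e}=\Delta$. Choose the sign so that $\operatorname{Reg}_e(\hat z(u_0))\ge\Delta/2$, and put $b=4\varepsilon/\Delta\le1$. By (6),
$$f_{be}(u_0)-f_{be}^\star\ge\varepsilon/K.\tag{18}$$
By continuity, the gap equals $\varepsilon/K$ at some cost $\beta e$ with $\beta\le b$. The gradient there is $\beta J_p(u_0)^\top e$. Applying (9) to $\operatorname{Reg}_e\circ p$ gives $|J_p(u_0)^\top e|^2\le2L\Delta$. Hence (3) gives
$$\alpha\varepsilon/K\le b^2L\Delta=16L\varepsilon^2/\Delta .$$

**(b)** Now $p(u_0)$ is the analytic center. By (S2), the dual local norm of $e$ there is at most $\Delta/2$. So the dual local norm of $be/\mu$ is at most $2\varepsilon/\mu$. If $\mu>4K\varepsilon$, then (S4) bounds the gap in (18) by $4\varepsilon^2/\mu<\varepsilon/K$. This is a contradiction.

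**(c)** Take $\nu=d$ and $\mu=\varepsilon/(8\nu^2)$, and use the normalized coordinates. Let $p$ be the radial map (4) with parameter $1$, and define $R$ by (7).

The function $R^*$ is finite and $C^2$ with positive-definite Hessian. The conjugate of a Legendre function is Legendre, and the conjugate of a sum of finite convex functions is the infimal convolution of their conjugates (Rockafellar, 1970, Theorems 26.5 and 16.4). Hence $R$ is an admissible regularizer with domain $\operatorname{int}\mathcal Z$.

Given $z=p(u)$, let $\hat c=-\nabla R(z)$, $x=z_{\mu V}(\hat c)$ and $y=z_V(\hat c)$. Differentiating (7) gives $z=(x+y)/2$ and
$$\nabla R(z)=\mu\nabla V(x)=\nabla V(y),\qquad\nabla^2R(z)^{-1}=\tfrac1{2\mu}\nabla^2V(x)^{-1}+\tfrac12\nabla^2V(y)^{-1}.\tag{19}$$
Moreover, $R(z)=\frac12(\mu V(x)+V(y))$. It follows that
$$f_c(u)-f_c^\star=\tfrac12(E_\mu+E_1),$$
where $E_\mu$ is the gap of $x$ for $c^\top(\cdot)+\mu V$, and $E_1$ is the gap of $y$ for $c^\top(\cdot)+V$.

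*Accuracy.* Any optimum $\hat z$ for $\hat c$ has $\nabla V(x)^\top(\hat z-x)\ge0$. Regret is affine and nonnegative on $\mathcal Z$, so (10) and (2) give
$$\operatorname{Reg}_c(\hat z)\le4\nu\operatorname{Reg}_c(x)\le8\nu E_\mu+8\nu^2\mu\le16\nu\big(f_c(u)-f_c^\star\big)+\varepsilon .$$

*Smoothness.* Monotonicity of $\nabla V$ and (19) give $(1/\mu-1)\nabla V(y)^\top(x-y)\ge0$. Hence $\nabla V(y)^\top(z-y)\ge0$. By (10) and Lemma B.3, $\|v\|_y\lesssim\|v\|_z$. Then (19) and (S1) give
$$|\nabla R(z)^\top v|\lesssim\|v\|_z,\qquad v^\top\nabla^2R(z)v\lesssim\|v\|_z^2 .$$
Estimate (15) with parameter $1$ now yields $L\lesssim1$.

*The PL constant.* If the gap is at most $1/40$, then $E_1\le1/20$. Lemma B.5 with parameter $1$ gives $s(z)\ge s(y)/2\gtrsim1$, so $|Dp^{-1}(z)|\lesssim1$. By (19) and Lemma B.3, $R$ is strongly convex with modulus $\gtrsim\mu$. Therefore
$$|\nabla f_c(u)|^2\gtrsim|c+\nabla R(z)|^2\gtrsim\mu\big(f_c(u)-f_c^\star\big),$$
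and $\kappa_{1/40}\lesssim1/\varepsilon$. $\square$
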